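# Canonical AND/OR Multi-Valued Decision Diagrams Without a Given Pseudo Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The AND/OR multi-valued decision diagram (AOMDD) of a graphical model is canonical once a pseudo tree is fixed, and its size is bounded exponentially in the width along that tree. Later canonical languages need a fixed tree as well. We remove this requirement. Consider a weighted model with $n$ variables, domain size $k$ and induced width $w$. Let $s\le w$ be its *semantic treewidth*, the least treewidth of an equivalent model. We give two deterministic compilers whose output depends only on the represented function. The first produces at most $nk^s$ meta-nodes in time $(nk)^sk^w$ times a polynomial. The second, our main result, produces at most $n(k^{2s}+1)$ meta-nodes in time $g(k,s)k^{2w}$ times a polynomial of fixed degree. We also show that the additional time is necessary. Unless FPT = W[1], no compiler reaches size polynomial in $nk^s$ in time polynomial in $k^w$ and the input length.

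## 1. Introduction

This paper shows how to assign one small AOMDD to each function, whichever graphical model describes it. It builds on (1) AND/OR decision diagrams and (2) the semantic treewidth.

### 1.1 AND/OR Decision Diagrams

Mateescu, Dechter, and Marinescu (2008) added decomposition along a pseudo tree to the ordered decision diagrams of Bryant (1986). They proved that a model of induced width $w$ compiles into an AOMDD of size $O(nk^w)$ (their Theorems 4 and 5). They also proved that equivalent models have the same AOMDD, *provided that both accept the pseudo tree being used* (their Theorems 6 and 7).

Later languages carry a similar proviso. Sentential decision diagrams (Darwiche, 2011), tree decision diagrams (Capelli et al., 2026) and their algebraic generalization (de Colnet & Szeider, 2026) are canonical for a fixed tree over the variables. If the tree is read from the input, equivalent inputs can give different diagrams. If it is fixed in advance, the treewidth bound is lost.

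### 1.2 Semantic Treewidth

A compiler that is canonical without a proviso and keeps the treewidth bound must meet that bound for the best equivalent model. It must therefore be governed by the semantic treewidth. Mateescu et al. introduced this parameter, bounded the AOMDD by its value along a *given* tree, and showed that it is NP-hard to compute. Their algorithms do not search for a tree that attains it.

A strictly positive function has a unique minimal primal graph (Pearl, 1988), so for such functions the search is a graph problem. The difficulty comes from zeros. For instance, every spanning tree is a minimal primal graph of the relation "all variables are equal".

### 1.3 Compilation from the Function Alone

Writing $\ell$ for the input length, the results compare as follows.

| | Same output for | Meta-nodes | Time |
|---|---|---|---|
| Mateescu et al. | equivalent models, along a common pseudo tree | $O(nk^w)$ | $k^w\ell^{O(1)}$ |
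| Theorem 1 | all equivalent models | $nk^s$ | $(nk)^sk^w\ell^{O(1)}$ |
| Theorem 2 | all equivalent models | $n(k^{2s}+1)$ | $g(k,s)k^{2w}\ell^{O(1)}$ |

Our contributions are these:

1. We attain the semantic treewidth bound of the best pseudo tree with a canonical compiler (Theorem 1).
2. We give a canonical compiler that runs in fixed-parameter time and at most doubles the exponent in the size (Theorem 2). Both compilers allow arbitrary nonnegative rational weights, and neither is told $s$.
3. We prove conditional lower bounds. The original running time cannot be kept, and with single exponential dependence on $w$ the exponent of $n$ must grow linearly (Theorem 3).

Section 2 fixes notation, and Section 3 describes pseudo trees in terms of the function. Sections 4 and 5 present the two compilers, and Section 6 the lower bounds. Section 7 discusses earlier work and Section 8 concludes. The proofs are collected in the appendix.

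## 2. Preliminaries

**Notations** $V$ is a set of $n$ variables. Variable $v$ has a domain $D_v$ of size at most $k$, where $k\ge2$. We write $\bar A=V\setminus A$, and $x_A$ for the restriction of an assignment $x$ to $A$. In a rooted forest $T$, the set $T_v$ consists of $v$ and its descendants, and $anc(v)$ consists of its proper ancestors. Variables and values are numbered. All ties are broken by this numbering, which has no effect on the bounds.

### 2.1 Graphical Models

A *graphical model* is a list of nonnegative rational tables and represents their product $f$. In a *constraint network* all entries are 0 or 1. A *solution* is an assignment with $f(x)>0$. We assume that one exists; otherwise the compilers return the terminal **0**.

The *primal graph* joins variables that share a table. The input includes an elimination ordering of induced width $w$. A *pseudo tree* is a rooted tree on $V$ in which every primal edge joins a variable to an ancestor. The set $context(v)$ contains the proper ancestors of $v$ that have a neighbor in $T_v$.

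DEFINITION 1 **(semantic treewidth)** *The semantic treewidth $s$ of $f$ is the least treewidth of a model over $V$ that represents $f$.*

For the analysis only, we fix such a model, its primal graph $G^*$, and a pseudo tree $T^*$ of $G^*$ whose contexts have size at most $s$. The *bags* $\{v\}\cup context(v)$ form a tree decomposition of $G^*$.

### 2.2 AOMDD Review

A diagram along $T$ consists of a constant, a root list and *meta-nodes*. A meta-node for $v$ has one arc per value of $v$. Each arc carries a weight and a list of meta-nodes for proper descendants of $v$. The variables in any one list are pairwise incomparable in $T$. An assignment is evaluated by starting at the root list, following the selected arc of every meta-node reached, and multiplying the constant by the weights of these arcs.

In an AOMDD the weights of each meta-node sum to 1, isomorphic meta-nodes are merged, and redundant ones are removed.

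DEFINITION 2 **(canonical compiler)** *A compiler maps a model to a rooted forest on $V$ and an AOMDD along it that represents the same function. It is* canonical *if all models of one function, with any elimination orderings, yield identical outputs.*

**Example 1** *The function $\prod_{i\le m}2^{x_iy_i}\prod_{i<m}2^{y_iy_{i+1}}$ of Boolean variables has $s=1$. Along an order that starts with $x_1,\dots,x_m$, nothing decomposes while these variables are assigned, and they leave $2^m$ pairwise non-proportional functions. An order fixed in advance is therefore not enough, even if every decomposition along it is used.*

### 2.3 Bucket Elimination Queries

A *restriction* of $f$ fixes some variables. To *sum out* $v$ with weights $\lambda_v\in\mathbb Q^{D_v}$ is to form $\sum_a\lambda_{v,a}f|_{v=a}$. Our algorithms access the model only through two kinds of queries, both answered by Bucket Elimination (Dechter, 1999).

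1. The sum of a product of constantly many restrictions of $f$, with unary weights. The primal graph gains no edges, so this takes time $k^w\ell^{O(1)}$.
2. The inner product of two functions obtained from $f$ by summing out the same variables, possibly with different weights. Replacing each such variable by a pair of copies gives time $k^{2w}\ell^{O(1)}$.

The times are also polynomial in the length of the weights. We test whether a linear combination of products of restrictions vanishes by summing its square. If it does not, fixing variables one by one finds an assignment where it is nonzero.

The answers depend on $f$ alone. Hence *a deterministic compiler that uses only these queries is canonical*.

## 3. Pseudo Trees of a Function

### 3.1 Shields

We replace separation in a graph by conditional independence.

DEFINITION 3 **(shield, conditional)** *A set $S\subseteq\bar C$* shields *$C$ if $f(x)=g(x_C,x_S)\,h(x_{\bar C})$ for some functions $g,h$. A* conditional *of $C$ is a nonzero function $f(\cdot,x_{\bar C})$, scaled to sum to 1. The number of distinct conditionals is $N(C)$.*

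A matrix has rank at most one exactly when its $2\times2$ minors vanish. So $S$ shields $C$ if and only if, whenever $x$ and $y$ agree on $S$, exchanging their $C$-parts preserves $f(x)f(y)$. Every set is shielded by its outside neighbors in $G^*$.

**Proposition 1**

*(a) If $S$ shields $C$, then $N(C)\le k^{|S|}$, and $S\cup Y$ shields $C\setminus Y$ for every $Y$.*

*(b) If $W$ shields $C$ and $S$ shields $U$, then $S\cup(W\cap U)$ shields $C\cap U$.*

*(c) The sets shielded by $S$ are the unions of classes of a partition of $\bar S$.*

*(d) If $S$ shields $U$, then $S$ and $\bar U$ shield the same subsets of $U$.*

We call the classes in (c) the *blocks* of $S$. The *components* of $U$ are the blocks of $\bar U$. By (d), they are also the blocks inside $U$ of any shield of $U$.

**Proposition 2** *The blocks of $S$ can be computed in time $k^{|S|}k^w\ell^{O(1)}$.*

### 3.2 Valid Forests

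DEFINITION 4 **(valid forest, cost)** *A rooted forest $T$ on $C\subseteq V$ is* valid *if $\bar C\cup anc(v)$ shields $T_v$ for every $v\in C$. Its* cost *is $\sum_{v\in C}N(T_v)$.*

A valid forest on $V$ becomes a single valid tree of the same cost if its other trees are hung below the first root.

**Example 2** *Take the constraints $c=a\oplus b$ and $d\ge c$. The tree in which $b$ is the child of $a$, and $c,d$ are the children of $b$, is valid. The set $\{c\}$ shields $\{d\}$, although $c$ lies on another branch. Both compilers allow such shields.*

**Proposition 3** *Let $Y\subseteq C$. Partition $C\setminus Y$ into sets $C_i$, each shielded by $\bar C\cup Y$ and each given a valid forest. Hanging these forests below a chain on $Y$ gives a valid forest on $C$.*

**Proposition 4**

*(a) Let $T$ be a valid forest on $V$, and let a shield $S_v$ of each $T_v$ be given. An AOMDD of $f$ along $T$ with at most $cost(T)$ meta-nodes can be built in time $\sum_vk^{|S_v|}k^w\ell^{O(1)}$.*

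*(b) If $f$ has a diagram along $T$ with $M$ meta-nodes, then $T$ is valid and $N(T_v)\le kM+1$ for all $v$.*

## 4. Using Dynamic Programming to Generate Canonical AOMDDs

The first compiler searches among the sets that have small shields. It adapts the dynamic programs of Arnborg, Corneil, and Proskurowski (1987) and Narasimhan and Bilmes (2004).

**Algorithm 1: DP-AOMDD.** For $j=0,1,\dots$:

1. Let $\mathcal C_j$ contain all blocks of all sets of at most $j$ variables.
2. Process $\mathcal C_j$ by increasing size. Mark $C$ if, for some $v\in C$, all components of $C\setminus\{v\}$ are marked. The tree of $C$ has the first such $v$ as its root, above the trees of these components.
3. If all components of $V$ are marked, return the AOMDD along their trees.

THEOREM 1 *DP-AOMDD is a canonical compiler. It outputs at most $nk^s$ meta-nodes and runs in time $(nk)^sk^w\ell^{O(1)}$.*

## 5. Generating Canonical AOMDDs in Fixed-Parameter Time

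We now avoid listing $n^s$ shields. An auxiliary stage finds a tree of cuts of bounded rank. An AOMDD cannot use these cuts directly, so a second stage turns each of them into a decomposition by conditioning on boundedly many variables. The bounds from these stages are very large. The third stage uses the decompositions so sparingly that their total overhead is at most $n$ meta-nodes.

A procedure with numerical parameters is called *efficient* if it is deterministic, uses only the queries of Section 2.3, and runs in time $k^{2w}\ell^{O(1)}$ times a computable function of $k$ and those parameters.

### 5.1 Cuts of Bounded Rank

DEFINITION 5 **(rank, branch tree)** *The rank $\rho(A)=\rho(\bar A)$ is the rank of the matrix $f(x_A,x_{\bar A})$. A* branch tree *has leaf set $V$ and inner nodes of degree three. Each edge cuts $V$ into two* sides*.*

**Proposition 5**

*(a) Given $A$ and a parameter $r$, one can efficiently find $\min(\rho(A),r)$ linearly independent rows of the matrix of $A$.*

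*(b) Let $g_1,\dots,g_r$ be linearly independent functions of the same variables, each obtained from $f$ by summing out the others. One can efficiently sum out all but fewer than $r$ of these variables, with common weights in $\{0,\dots,r\}$, so that the functions stay independent.*

Let $Z(\lambda)=\sum_xf(x)\prod_v\lambda_{v,x_v}$ be the network polynomial of $f$ (Darwiche, 2003). Let $H_A$ be the matrix of derivatives $\partial^2Z/\partial\lambda_{u,a}\partial\lambda_{v,b}$, with rows $(u,a)$ for $u\in A$ and columns $(v,b)$ for $v\in\bar A$. Its entries are weighted pairwise marginals.

**Proposition 6** *For any rational-valued function $f$, if $H_A$ has rank $d$ over $\mathbb Q(\lambda)$, then $d\le\rho(A)\le2^{2^d}$.*

The rank of $H_A$ is submodular in $A$, which lets us search for cuts.

**Proposition 7** *Given disjoint $P,Q\subseteq V$ and a parameter $t$, one can efficiently either find $X$ with $P\subseteq X\subseteq\bar Q$ and $\rho(X)\le2^{2^t}$, or conclude that every such $X$ has $\rho(X)>t$.*

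**Proposition 8** *For a parameter $j$, put $t=k^{j+1}$, $r=2^{2^t}+1$ and $R=k^{3r+1}$. For $n\ge2$, an efficient procedure either fails or returns a branch tree whose sides have rank at most $R$. It does not fail if $j\ge s$.*

### 5.2 From Cuts to AND Decompositions

DEFINITION 6 **(splitting set)** *A set $S$* splits *the cut $(A,\bar A)$ if it shields $A\setminus S$.*

Small rank alone does not give a small splitting set, as the parity function shows. Together with small semantic treewidth it does.

**Proposition 9** *Every cut $(A,\bar A)$ is split by a set of at most $(s+1)\rho(A)^2$ variables.*

The proof uses the unknown graph $G^*$. The next statement finds a substitute for this set.

**Proposition 10** *Let $R,q$ be parameters, and let a branch tree with sides of rank at most $R$ be given. For each edge $e$ one can efficiently compute a set $S_e$ of size at most $\gamma=2(2R^2)^q$ that splits the cut of $e$ whenever some set of size at most $q$ does.*

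### 5.3 Algorithm CUT-AOMDD

A large shield adds to the optimal cost of a set only a term that is independent of the size of that set.

**Proposition 11** *Suppose $C$ has a shield of size at most $b$, and put $z=2b(s+1)$. Then $C$ has a valid forest of cost at most $|C|k^{2s}+zk^z$.*

We therefore cut $V$ into few pieces of bounded size and optimize each piece exhaustively. In the following procedure $W$ shields $C$, and the threshold $L$ is set by Algorithm 2.

**Procedure Build$(C,W)$**

1. If $|C|\le L$, return a valid forest on $C$ of minimum cost.
2. Choose an edge $e$ of the branch tree with at most $2|C|/3$ elements of $C$ on either side. Choose an edge $e'$ with at most $\max(1,2|W|/3)$ elements of $W$ on either side. Put $S=S_e\cup S_{e'}$.
3. For each side $A$ of $e$ and each side $A'$ of $e'$, put $U=(A\cap A')\setminus S$ and call Build$(C\cap U,\ S\cup(W\cap U))$.
4. Return the four forests hung below a chain on $C\cap S$.

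**Algorithm 2: CUT-AOMDD.** For $j=0,1,\dots$:

1. Take $R$ from Proposition 8, put $q=(j+1)R^2$, and take $\gamma$ from Proposition 10. Put $z=12\gamma(j+1)$, $F=zk^z$ and $L=15F$.
2. If $n>L$, compute the branch tree and the sets $S_e$. Pass to the next $j$ if no tree is found or some $S_e$ does not split its cut.
3. Construct the AOMDD along Build$(V,\emptyset)$. Return it if it has at most $n(k^{2j}+1)$ meta-nodes.

THEOREM 2 **(canonicity without a given pseudo tree)** *CUT-AOMDD is a canonical compiler. It outputs at most $n(k^{2s}+1)$ meta-nodes and runs in time $g(k,s)k^{2w}\ell^{O(1)}$, where $g$ is computable and the exponent of $\ell$ is an absolute constant.*

The function $g$ given by the proof is a tower of exponentials of bounded height.

## 6. Lower Bounds on Compilation Time

Call a compiler *succinct* if, for some constant $c$, it outputs at most $(nk^s)^c$ meta-nodes on every constraint network. A canonical compiler that merely guarantees $(nk^w)^c$ meta-nodes is succinct, since its output is unchanged on an equivalent network of width $s$.

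THEOREM 3

*(a) Unless FPT = W[1], no succinct compiler runs in time $2^{O(w)}\ell^{O(1)}$ on Boolean constraint networks.*

*(b) Under the Exponential Time Hypothesis (ETH), no succinct compiler runs in time $\varphi(w)\,k^{O(w)}n^{o(w)}\ell^{O(1)}$ for a computable $\varphi$.*

Under these hypotheses, the factor $g(k,s)$ in Theorem 2 cannot be $k^{O(s)}$, and the factor $n^s$ in Theorem 1 cannot be $n^{o(s)}$.

## 7. Related Work

Earlier work falls into two groups: canonical compilation languages, and the recovery of structure from a relation or distribution.

In the first group, Lai, Liu, and Yin (2017) exploit conjunctive decomposition canonically along a fixed linear order. Example 1 shows the limits of a fixed order. Berkholz, Micun, and Razgon (2026) and de Colnet and Szeider (2026) study the restructuring of tree decision diagrams. The latter convert to a prescribed tree in output-polynomial time and explicitly leave the search for a good tree aside. Micun and Berkholz (2026) test equivalence of structured deterministic circuits across trees in polynomial time. Such a test compares two inputs, whereas our compilers select one small representative of the whole equivalence class. We know of no earlier compiler that does so with size exponential only in the treewidth and in fixed-parameter time.

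The second group includes the structure identification of Dechter and Pearl (1992). The closest work to Theorem 1 is by Narasimhan and Bilmes (2004), who run a dynamic program over the blocks of small separators to learn junction trees of strongly connected models. We keep their outline. Since our target is a diagram, shields may lie on other branches, and we make no connectivity assumption. Korhonen, Fomin, and Parviainen (2024) learn an optimal tree decomposition of a Markov network from independence tests. In both methods the exponent of $n$ grows with the treewidth, which Theorem 2 avoids.

Several tools in our proofs come from elsewhere:

- Shields and blocks are the Markov blankets of Pearl (1988) and the dependency bases of database theory (Beeri, 1980). Proposition 2 is in the manner of the factorization algorithm of Shpilka and Volkovich (2010).
- The recursion that balances a boundary is from Robertson and Seymour (1995), and the use of cut-rank is from Oum and Seymour (2006). Improving an evaluation point step by step is in the spirit of Geelen (1999).
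- Proposition 9 uses the exterior algebra method of Lovász (1977). Proposition 11 uses closure under lowest common ancestors, as in Fomin et al. (2012).
- The gadget in Theorem 3 adapts the thickened trees of Razgon (2014).

## 8. Conclusion

Every weighted graphical model can be compiled into an AOMDD that is determined by its function and is exponential only in its semantic treewidth. We obtain (1) the exponent $s$ in polynomial time for fixed width, (2) the exponent $2s$ in fixed-parameter time, and (3) conditional lower bounds showing that compilation must be slower than along a given pseudo tree.

These are complexity results, and we report no experiments. Neither compiler computes $s$ itself. We leave open whether the exponent $s$ is attainable in fixed-parameter time, and how small $g$ can be.

## Appendix

### Proof of Proposition 1

(a) Both claims are read off the factorization in Definition 3.

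(b) Let $x,y$ agree on $S\cup(W\cap U)$. With $S$ fixed at their common value, $f=g(x_U)h(x_E)$, where $E=V\setminus(S\cup U)$. If $h\equiv0$, there is nothing to prove. Otherwise overwrite both $E$-parts by an assignment $e$ with $h(e)\ne0$.

The new assignments agree on $W$, and exchanging their $C$-parts is the same as exchanging their $(C\cap U)$-parts. This exchange therefore preserves $g(x_U)g(y_U)$. Multiplying by $h(x_E)h(y_E)$ gives the claim.

(c) The family is closed under complement in $\bar S$ by definition, and under intersection by (b) with $W=S$.

(d) Let $C\subseteq U$. If $S$ shields $C$, so does $\bar U$, by (a). For the converse, apply (b) with $W=\bar U$. □

### Proof of Proposition 2

A set is shielded by $S$ if and only if each nonzero restriction $g=f|_{S=\sigma}$ factors across it. So it suffices to find the finest product partition of each $g$ and take the finest common coarsening.

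Fix $x^0$ with $g(x^0)>0$. For $Y\subseteq\bar S$, let $g^Y$ be $g$ with the variables outside $Y$ fixed as in $x^0$. It factors across $A\subseteq Y$ exactly when
$$g^Y(x)\,g(x^0)=g^A(x_A)\,g^{Y\setminus A}(x_{Y\setminus A})\quad\text{for all }x,$$
and we can test this identity.

To find the class $B$ of $v$, start with $A=\{v\}$ and maintain $A\subseteq B$. If $g$ factors across $A$, then $A=B$. Otherwise grow $Y$ from $A$, one variable at a time, until $g^Y$ no longer factors across $A$. Since $g^Y$ is a product of nonzero functions on $Y\cap B$ and $Y\setminus B$, whether it factors across $A$ depends only on $Y\cap B$. The last variable added thus lies in $B$, and we add it to $A$. Each $\sigma$ requires polynomially many tests. □

### Proof of Proposition 3

For $v\in Y$, the set $\bar C\cup anc(v)$ is the complement of $T_v$, and so shields it. For $v\in C_i$, let $P$ be the set of its proper ancestors in $C_i$. Then $\bar C_i\cup P$ shields $T_v$, and $\bar C\cup Y$ shields $C_i$. By Proposition 1(b), $\bar C\cup Y\cup P$ shields $T_v$. □

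### Proof of Proposition 4

(a) Create a meta-node $(v,\sigma)$ for each assignment $\sigma$ of $S_v$ that extends to a solution. Give its arc $a$ the weight $\Pr(v=a\mid\sigma)$ under the distribution proportional to $f$. If this is positive, extend $(\sigma,a)$ to a solution $x$ and link the arc to $(u,x_{S_u})$ for each child $u$ of $v$. Form the root list in the same way from one solution, and use the constant $\sum_xf(x)$.

By validity, once $\overline{T_v}$ and $v$ are fixed as in $x$, the function $f$ factors over the sets $T_u$. The factor for $u$ is proportional to the conditional determined by $x_{S_u}$. By induction, $(v,\sigma)$ computes the conditional determined by $\sigma$, and the diagram computes $f$.

Meta-nodes with the same conditional have equal weights, and their children have equal conditionals. Bottom-up merging therefore leaves at most $N(T_v)$ meta-nodes for $v$. Removing redundant and unreachable meta-nodes only lowers this number.

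(b) An assignment visits a chain of meta-nodes for variables in $anc(v)$, and this chain is determined by $x_{anc(v)}$. Let $\Lambda$ be the list on its last selected arc, or the root list if the chain is empty. Members of a list are incomparable, so all visited meta-nodes for $T_v$ are reached through the members of $\Lambda$ in $T_v$.

Their weights multiply to a function $g_\Lambda(x_{T_v})$, and the other weights do not depend on $x_{T_v}$. Hence $anc(v)$ shields $T_v$. There are at most $kM+1$ lists $\Lambda$. □

### Proof of Theorem 1

We show by induction up $T^*$ that, for $j=s$, every component $C$ of every $T^*_u$ is marked. The set $C$ is a block of $context(u)$, so $C\in\mathcal C_s$.

By Proposition 1(a), the complement of $T^*_u\setminus\{u\}$ shields $C\setminus\{u\}$. It also shields $T^*_{u'}$ for each child $u'$ of $u$. By Proposition 1(d), each component of $C\setminus\{u\}$ is thus a component of $T^*_u\setminus\{u\}$, and hence of some $T^*_{u'}$. It is marked by induction. If $u\in C$, then $C$ gets marked. If $u\notin C$, then $C$ is its own only component and is already marked.

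The algorithm therefore stops with $j\le s$. Its forest is valid by Proposition 3. Every subtree has a known shield of size at most $j$, so Proposition 4 gives at most $nk^s$ meta-nodes.

If $S$ shields $C$, the components of $C\setminus\{v\}$ are blocks of $S\cup\{v\}$. So we only need Proposition 2 for sets of size at most $s+1$, which gives the running time. Canonicity follows from Section 2.3. □

### Proof of Proposition 5

(a) Maintain a nonsingular submatrix $M=(f(a_i,b_j))$. Test whether
$$f(a,b)-\sum_{i,j}f(a,b_j)\,(M^{-1})_{ji}\,f(a_i,b)$$
vanishes identically. If it does, the order of $M$ is $\rho(A)$. Otherwise an assignment $(a,b)$ where it is nonzero extends $M$ to a larger nonsingular submatrix. Stop at order $r$.

(b) Scan the variables once. Sum out $v$ if some weight vector in $\{0,\dots,r\}^{D_v}$ keeps the functions independent, as tested by their Gram matrix. Let $I$ be the set of remaining variables. Let $G_1,\dots,G_r$ be the network polynomials of the final functions, and put $K=\mathbb Q(G_2/G_1,\dots,G_r/G_1)$.

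Dependence survives summing out. So for $v\in I$, every vector in the grid still makes the final functions dependent. The relevant $r\times r$ minors have degree at most $r$ in $\lambda_v$, and hence vanish identically. Thus $\sum_ic_i(\lambda_v)G_i=0$ for polynomials $c_i$ that are not all zero.

If the coordinates of $\lambda_v$ were algebraically independent over $K$, then dividing by $G_1$ and comparing coefficients would give a rational dependence among the $G_i$. So $K(\lambda_v)$ has transcendence degree at most $|D_v|-1$ over $K$. Adding over $v\in I$,
$$\sum_{v\in I}|D_v|\le \operatorname{trdeg}_{\mathbb Q}K+\sum_{v\in I}(|D_v|-1).$$
Therefore $|I|\le\operatorname{trdeg}_{\mathbb Q}K\le r-1$. □

### Proof of Proposition 6

*Claim. Multilinear polynomials $p_j(u)$ over a field $K$ of characteristic zero, with Jacobian rank $d$, span a space of dimension at most $2^d$.*

Choose a set $I$ of $d$ indices whose derivative vectors $(\partial_ip_j)_j$ span all the others over $K(u)$. For $y\notin I$, some derivation $\delta_y=\partial_y-\sum_{i\in I}a_{yi}\partial_i$ then annihilates every $p_j$.

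Suppose that $2^d+1$ of the $p_j$ are independent over $K$. They are multilinear in $u_I$, so they are dependent over $K(u_y:y\notin I)$. Take a shortest such relation $\sum c_jp_j=0$, with one coefficient equal to 1. Applying $\delta_y$ gives the shorter relation $\sum(\partial_yc_j)p_j=0$. Hence all $\partial_yc_j$ vanish, and all $c_j$ lie in $K$. This contradiction proves the claim.

Now write $Z=\sum_{j=1}^{\rho(A)}g_j(\lambda_A)h_j(\lambda_{\bar A})$, where both families are multilinear and linearly independent. Then $H_A=\sum_j\nabla g_j(\nabla h_j)^{\mathsf T}$, so $d\le\rho(A)$.

Apply the claim over $K=\mathbb Q(\lambda_{\bar A})$ to the polynomials $\partial_yZ=\sum_j(\partial_yh_j)g_j$, where $y$ ranges over the coordinates of $\lambda_{\bar A}$. Their Jacobian has rank $d$, and the $g_j$ remain independent over $K$. So the Jacobian of the $h_j$ has rank at most $2^d$. Applying the claim to the $h_j$ gives $\rho(A)\le2^{2^d}$. □

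### Proof of Proposition 7

Consider only sets $X$ with $P\subseteq X\subseteq\bar Q$. Let $\mu_\lambda(X)$ be the rank of $H_X$ at the point $\lambda$.

We use two known facts. For a square matrix over any field, the rank of the submatrix with rows in a set and columns in its complement is a submodular function of the set (Oum & Seymour, 2006). A deterministic algorithm finds the minimum of a submodular function, and its unique inclusion-minimal minimizer, in polynomial time from evaluations (Schrijver, 2000).

Put $r=2^{2^t}+1$, start at the all-ones point $\lambda$, and repeat the following steps.

1. Compute the minimum $m$ and the minimal minimizer $X$ of $\mu_\lambda$.
2. If $m>t$, report that all ranks exceed $t$. This is correct because $\mu_\lambda\le\rho$.
3. If $\rho(X)<r$, return $X$.
4. Otherwise replace $\lambda$ as described next.

Apply Proposition 5(b) to $r$ independent rows of the matrix of $X$, and then to $r$ independent columns of the resulting matrix. This fixes weights for all but fewer than $2r$ variables and leaves a function of rank at least $r$ across the cut. By Proposition 6, its derivative matrix has a nonzero minor of order $t+1$. That matrix is a specialized submatrix of $H_X$. The minor has degree at most $t+1$ in each of fewer than $2rk$ indeterminates. Trying the values $0,\dots,t+1$ gives an integer point $\lambda'$ with $\mu_{\lambda'}(X)>t$.

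Let $\mu'$ be the rank function at $\lambda+\tau(\lambda'-\lambda)$ over $\mathbb Q(\tau)$. Minors have degree at most $n^2k$ in $\tau$, so $\mu'$ is evaluated by taking the largest rank at $n^2k+1$ values of $\tau$. We have $\mu'\ge\mu_\lambda$ and $\mu'(X)>m$. Thus either the minimum of $\mu'$ exceeds $m$, or its minimal minimizer strictly contains $X$.

Run the minimization algorithm on $\mu'$. Each of its evaluations keeps its value under all but at most $n^2k$ specializations of $\tau$. Take the least positive integer $\tau$ that preserves all of them, and let the corresponding point be the new $\lambda$. The algorithm runs identically on the new $\mu_\lambda$, which therefore has the same minimum and minimal minimizer as $\mu'$.

The pair $(m,|X|)$ increases lexicographically, so $\lambda$ is replaced at most $(t+1)(n+1)$ times. The entries of $\lambda'$ are at most $r$, and $\tau$ is polynomially bounded. Each replacement thus adds $O(\log(nkr))$ bits to each coordinate. □

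### Proof of Proposition 8

We use the following *balancing fact*. In a tree of maximum degree three with at least two marked leaves, some edge has at most two thirds of the marked leaves on either side. Otherwise, orient each edge toward its heavy side. A sink can be neither a leaf nor an inner node, which is impossible.

Attach each variable as a leaf to its bag in $T^*$, and duplicate bags until all degrees are at most three. For each edge, the two sides are separated in $G^*$ after one bag is deleted. Summing over the assignments of this bag shows that the cut has rank at most $k^{s+1}$. So every set of at least two variables is balanced by a cut of that rank.

Call $I\subseteq\bar A$ a *frame* of $A$ if $\bar A\setminus I$ can be summed out with some weights without lowering the rank of $A$. The columns that remain then span the original column space, and $\rho(A)\le k^{|I|}$. Frames have three properties.

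(i) Proposition 5, applied to a row basis, finds a frame of $A$ with fewer than $\rho(A)$ elements.

(ii) If $I$ is a frame of $A$ and $v\in A$, then $I\cup\{v\}$ is a frame of $A\setminus\{v\}$. Indeed, the columns for $A\setminus\{v\}$ are restrictions of the columns for $A$.

(iii) If $I$ is a frame of $A$ and $J$ is a frame of $X$, then $(I\cap X)\cup J$ is a frame of $A\cap X$.

To prove (iii), let $\lambda,\lambda'$ be the weights for $I,J$. A column for $A\cap X$ fixes $\bar A$ and $A\setminus X$. By the first frame, the assignment of $\bar A$ can be replaced by a linear combination of terms that fix $I$ and use $\lambda$ on $\bar A\setminus I$. In each term, the operations on $\bar X$ alone produce a member of the column space of $X$. By the second frame, they can be replaced by a combination of terms that fix $J$ and use $\lambda'$ on $\bar X\setminus J$. All resulting terms fix $(I\cap X)\cup J$ and use the same weights elsewhere, as required.

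Starting from $(V,\emptyset)$, we split pairs $(A,I)$ with $|A|\ge2$, where $I$ is a frame of $A$ and $|I|\le3r+1$.

If $|I|\le3r$, split off one variable and use (ii).

If $|I|=3r+1$, apply Proposition 7 to each partition of $I$ into sets $P,Q$ of size at most $2r$. Fail if no call returns a set. By the second paragraph, this does not happen when $j\ge s$. Otherwise we have $X$ with $\rho(X)<r$. By (i) and (iii), both $A\cap X$ and $A\setminus X$ have frames of size less than $3r$. Split $A$ into these sets. If one is empty, keep $A$ with its smaller frame, so that the next step splits it.

After $O(n)$ steps we have a binary tree of sets of rank at most $R$. Suppressing its root gives the branch tree. □

### Proof of Proposition 9

Put $\rho=\rho(A)$ and write $f(a,b)=\langle g(a),h(b)\rangle$ with vectors in $\mathbb R^\rho$. Call a connected set $X$ of $G^*$ *crossing* if there are assignments $a,a'$ of $A$ and $b,b'$ of $\bar A$, each pair differing only inside $X$, such that
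$$f(a,b)f(a',b')-f(a,b')f(a',b)=\langle g(a)\wedge g(a'),\,h(b)\wedge h(b')\rangle\ne0 .$$
The equality is the Cauchy–Binet formula.

Let $X_1,\dots,X_m$ be crossing sets that are pairwise disjoint and nonadjacent. For $i\ne j$, form the $2\times2$ matrix with rows $a_i,a_i'$ and columns $b_j,b_j'$. No table of the optimal model meets both $X_i$ and $X_j$, so each table depends only on the row or only on the column. The determinant is therefore zero. The matrix with entries $\langle g(a_i)\wedge g(a_i'),h(b_j)\wedge h(b_j')\rangle$ is thus diagonal and nonsingular, which forces $m\le\binom\rho2$.

The bags that meet a connected set form a subtree of $T^*$, and disjoint subtrees come from disjoint, nonadjacent sets. For subtrees of a tree, the largest number of disjoint members equals the least number of nodes meeting all members (Gyárfás & Lehel, 1970). Hence a union $S$ of at most $\binom\rho2$ bags meets every crossing set.

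Fix $S$ so that the restriction of $f$ is nonzero. This restriction is a product of nonzero functions, one for each connected component $X$ of $G^*-S$. No such $X$ is crossing. Fixing the other components where their functions are nonzero shows that the function on $X$ factors across $A\cap X$. So the restriction factors across $A\setminus S$. □

### Proof of Proposition 10

A side with at least two variables is the disjoint union of two sides, its *children*. For an assignment $x$ of a side $U$, write $f_x=f(x,\cdot)$. For $S\subseteq U$, define
$$\mathcal L_U(S)=\operatorname{span}\{f_x\otimes f_y: x_S=y_S\}.$$
This space can only shrink as $S$ grows, and $\dim\mathcal L_U(\emptyset)\le R^2$.

*Substitution.* Let $U'\subseteq U$ be sides, let $K,S\subseteq U'$, and let $Y\subseteq U\setminus U'$. Then
$$\mathcal L_{U'}(K)\subseteq\mathcal L_{U'}(S)\ \Longrightarrow\ \mathcal L_U(K\cup Y)\subseteq\mathcal L_U(S\cup Y).\tag{1}$$
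Indeed, take a generator $f_{xx'}\otimes f_{yy'}$ of $\mathcal L_U(K\cup Y)$, where $x,y$ assign $U'$. Expand $f_x\otimes f_y$ in generators of $\mathcal L_{U'}(S)$. Then substitute $x'$ in the first factors and $y'$ in the second.

The same argument shows that $\mathcal L_U(S)$ is spanned by concatenations of the pairs $(x,y)$ that give bases for the two children. Inner products of generators are products of two queries. So each such space, and any intersection of them, can be computed efficiently from the leaves upward.

*Construction.* We define sets $K(U,i)\subseteq U$ of size at most $(2R^2)^i$ such that
$$\mathcal L_U(K(U,i))\subseteq\mathcal L_U(S)\quad\text{for all }S\subseteq U\text{ with }|S|\le i.\tag{2}$$
Put $K(U,0)=\emptyset$. For $i\ge1$ there are $O(n)$ *candidates*. They are the singletons in $U$, and the sets $K(U_1,i-1)\cup K(U_2,i-1)$, where $U_1,U_2$ are the children of $U$ or of a descendant of $U$.

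Scan the candidates $K$, and retain one if $\mathcal L_U(K)$ strictly decreases the intersection of the spaces retained so far, starting from $\mathcal L_U(\emptyset)$. At most $R^2$ are retained. Let $K(U,i)$ be their union. It has the stated size, and its space lies in the space of every candidate.

This proves (2) for $|S|\le1$. For larger $S$, take the smallest side containing $S$ among $U$ and its descendants. Each of its children contains at most $i-1$ elements of $S$. Induction and two uses of (1) show that the space of its candidate lies in $\mathcal L_U(S)$.

*Splitting.* For an edge $e$ with sides $A,\bar A$, put $S_e=K(A,q)\cup K(\bar A,q)$. A set $S$ splits this cut exactly when
$$f(a,b)f(a',b')=f(a,b')f(a',b)$$
for all $a,a'$ agreeing on $S\cap A$ and all $b,b'$ agreeing on $S\setminus A$. For fixed $b,b'$, this is a linear condition on $f_a\otimes f_{a'}$. So if $S$ splits the cut and $|S|\le q$, then by (2) we may replace $S\cap A$ by $K(A,q)$. By symmetry we may then replace $S\setminus A$ by $K(\bar A,q)$. □

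### Proof of Proposition 11

Let $W$ be the shield, and let $M$ be its closure under lowest common ancestors in $T^*$. Then $|M|\le2b$. Let $Y$ be the union of the bags of the nodes in $M$. Thus $W\subseteq M\subseteq Y$ and $|Y|\le z$.

Put $C\cap Y$ in a chain at the top. By Proposition 1(a), the subtree of each chain variable is shielded by a subset of $Y$. The chain therefore costs at most $zk^z$.

On $C'=C\setminus Y$, make $u$ an ancestor of $v$ if it is one in $T^*$ and the path between them avoids $M$. The ends of any edge of $G^*$ inside $C'$ remain comparable. Otherwise a node of $M$ would lie between them and have the upper end in its context. Hence this forest on $C'$ is valid, and by Proposition 3 so is the forest on $C$.

It remains to shield the subtree of each $v\in C'$ by at most $2s$ variables. There are two cases.

- If $T^*_v$ avoids $M$, put $U=T^*_v$ and $S=context(v)$.
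- Otherwise $M\cap T^*_v$ has a unique top node $u$, and $u\ne v$. Put $U=T^*_v\setminus(T^*_u\cup context(u))$ and $S=context(v)\cup context(u)$.

In both cases $S$ is disjoint from $U$ and contains all its outside neighbors, so $S$ shields $U$.

Also $U\cap Y=\emptyset$. An element of $Y\cap T^*_v$ lies in the bag of a node of $M\cap T^*_v$, which settles the first case. In the second case that node is in $T^*_u$, so the element lies in $T^*_u\cup context(u)$.

Consequently the subtree of $v$ is $C\cap U$, and $W\cap U=\emptyset$. By Proposition 1(b), $S$ shields this subtree. □

### Proof of Theorem 2

Consider any round $j$ that reaches step 3. The edges required by Build exist by the balancing fact. We check that in every call $W$ shields $C$ and $|W|\le6\gamma$.

Each of the four sets $U$ is shielded by $S$, by Proposition 1(a,c). By Proposition 1(b), $S\cup(W\cap U)$ shields $C\cap U$, and its size is at most $2\gamma+4\gamma$. This shield is contained in $\bar C\cup S$. Propositions 1(a) and 3 therefore show that the returned forest is valid.

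*Time.* Call a pair $(C,W)$ *large* if $|C|>L$. Sizes fall by a factor of at least $3/2$ along the recursion. So the sets $C$ with $L(3/2)^i<|C|\le L(3/2)^{i+1}$ are pairwise disjoint, and there are at most $\sum_{i\ge0}(2/3)^in/L=3n/L$ large calls.

In any other call, the validity and cost of a forest on $C$ depend only on the conditionals of $C$. These are read from the marginal table on $W\cup C$, which has at most $k^{6\gamma+L}$ entries. Exhaustive search is therefore efficient.

By Proposition 1(a), the subtree of a chain variable has a known shield of size at most $8\gamma$. Every other subtree has one of size at most $6\gamma+L$. Thus Proposition 4(a) builds the AOMDD efficiently. The tests in step 2 use Proposition 2. Every round is therefore efficient with parameter $j$.

*Size.* Suppose round $j=s$ is reached. If $n\le L$, the search includes $T^*$, whose cost is at most $nk^s$. Otherwise step 2 succeeds by Propositions 8, 9 and 10.

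The chain of a large call costs at most $2\gamma k^{8\gamma}\le F$. Each large call makes at most four calls that are not large. By Proposition 11 with $b=6\gamma$, each of those costs at most $|C|k^{2s}+F$, and their sets $C$ are disjoint. The total cost is at most
$$nk^{2s}+5F\cdot\frac{3n}{L}=n(k^{2s}+1).$$
The algorithm thus stops in some round $j\le s$, with at most $n(k^{2j}+1)\le n(k^{2s}+1)$ meta-nodes.

*Canonicity.* All steps are deterministic and use only the queries of Section 2.3. □

### Proof of Theorem 3

We use the following consequence of Theorems 1.3 and 1.4 of Karthik, Laekhanukit, and Manurangsi (2019). Fix a constant $d$. Given a graph on $\nu$ vertices that has a dominating set of size $t$, a dominating set of size at most $dt$ cannot be found in time $\varphi(t)\nu^{O(1)}$ unless FPT = W[1]. Under ETH, it cannot be found in time $\varphi(t)\nu^{o(t)}$. Here $\varphi$ is any computable function.

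Let a succinct compiler have the integer constant $c\ge1$, and put $d=9c+3$. Let $\Gamma$ be a graph as above. We may assume that $\nu$ is large and $t\le\log_2\nu$, since exhaustive search handles the other cases. Choose

- for (a): $k=2$ and $p=\lceil(\log_2\nu)/t\rceil$;
- for (b): $k=\lceil\nu^{1/t}\rceil$ and $p=1$.

Put $m=pt$ and $L=dm$. In both cases $\nu\le k^m\le\nu^2$ and $m\le2\log_2\nu$.

*A set system.* The universe is $E=V(\Gamma)\times[p]\times[L]$. For each vertex $u$ and each $a\in[p]$, there is a set $\Gamma[u]\times\{a\}\times[L]$, where $\Gamma[u]$ is the closed neighborhood. There are also $L$ *layers* $V(\Gamma)\times[p]\times\{i\}$.

Some $m$ sets cover $E$. A cover by fewer than $L$ sets omits a layer, so it contains a dominating set for each $a$. One of these has fewer than $dt$ vertices. It suffices to find such a cover.

*The network.* All domains are $\{0,\dots,k-1\}$. A tuple $h$ of $2m$ variables encodes an element $e(h)$ through a surjection onto $E$, which exists because $|E|\le\nu^2\le k^{2m}$.

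Each set $U$ has a variable $y_U$ and a *gadget*. To form the gadget, take the complete ternary tree of height $d$. Replace each node by $2m$ *vertex variables*, and each edge by a complete bipartite graph. Join $y_U$ to one vertex variable. Give every edge its own *gate variable*. Let $Q$ be the set of all vertex and gate variables; it contains no $y_U$.

Write $b$ for the value of $y_U$, where $U$ is the layer containing $e(h)$. The constraints are:

1. For each set $U$: if $e(h)\in U$, then $y_U=b$.
2. For each edge: if its gate is 0, then its ends are equal.
3. For each $x\in Q$: if $b=0$, then $x=1$.

Deleting $h$ and the layer variables leaves a graph of treewidth at most $4m$. This gives an explicit ordering with $w\le(d+6)m$. So $k^w$ and $\ell$ are $\nu^{O(1)}$, and for large $\nu$ we have $n\le\nu^2\le k^{2m}$.

The first constraints say that all $y_U$ with $e(h)\in U$ are equal. We therefore get an equivalent network by reading $b$ from the first set containing $e(h)$ in a fixed cover of size $m$. Hence $s\le7m$, and the compiler outputs at most $k^{9cm}$ meta-nodes. By Proposition 4(b), its forest $T$ is valid and
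$$N(T_v)\le k^{9cm+1}+1<k^{L-1}\quad\text{for all }v.\tag{3}$$

A *prefix* is the set of nodes on a downward path from a root, or the empty set. Call a prefix $P$ *open* if the sets $U$ with $y_U\in P$ leave some element $e$ uncovered. We claim that some prefix with fewer than $L$ variables $y_U$ is not open. Inspecting all prefixes then yields the required cover, in time $\nu^{O(1)}$ for (a) and $\varphi'(t)\nu^{o(t)}$ for (b). Suppose that the claim is false.

*Step 1: if $P$ is open, then $Q\setminus P$ lies in one block of $P$.* Let $h$ encode an uncovered element $e$, let $y$ be the variable of its layer, and let $x\in Q\setminus P$. One solution sets $y_U=0$ for all $U\ni e$. Another sets $x=0$. In each, all remaining variables outside $h$ are 1. The two solutions agree on $P$. If $x$ and $y$ were in different blocks, an exchange would give a solution with $x=y=0$, against the third constraints.

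By Step 1 and validity, we can follow a path $v_1,v_2,\dots$ from a root so that the prefixes $P_i=\{v_1,\dots,v_i\}$ satisfy $Q\setminus P_i\subseteq T_{v_{i+1}}$. This continues as long as $P_i$ is open and $Q\not\subseteq P_i$. Let $i_0$ be the first index at which $P_i$ contains $L-1$ variables $y_U$ or all vertex variables of some gadget. All prefixes up to $P_{i_0}$ are open.

*Step 2: for some $i\le i_0$, a matching of $L-1$ edges joins $P_i$ to $Q\setminus P_i$.* If $P_{i_0}$ contains no gadget's vertex variables entirely, take $i=i_0$. For each of the $L-1$ variables $y_U\in P_i$, a path from $y_U$ to a vertex variable of its gadget outside $P_i$ supplies one edge.

Otherwise the path orders the vertex variables of some gadget. We use the fact that every ordering of the ternary tree of height $d\ge1$ has an initial segment crossed by $d$ disjoint edges. This is clear for $d=1$. For larger $d$, take such a segment for each of the three main subtrees, and use the one of middle length. One of the other subtrees has a node inside it, and the third has a node outside it. The path between these nodes supplies a further disjoint edge.

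Order the tree nodes by the time at which their $m$-th variable appears on the path. At the time given by the fact, each of the $d$ edges has at least $m$ variables of one end in the prefix and at least $m$ variables of the other end outside it. This gives a matching of $dm=L$ edges.

*Step 3: counting conditionals.* Let $h$ encode an element left uncovered by $P_i$. For $\alpha\in\{0,\dots,k-1\}^{L-1}$, give both ends of the $j$-th matching edge the value $\alpha_j$. Set the gates of these edges to 0, and all other variables outside $h$ to 1. No $y_U$ with $e(h)\in U$ is an end of a matching edge, so this is a solution.

Each matching edge has exactly one end in $T_{v_{i+1}}$. The part of solution $\alpha$ inside this subtree is therefore incompatible with the outside part of every solution $\alpha'\ne\alpha$. Thus $N(T_{v_{i+1}})\ge k^{L-1}$, which contradicts (3). □
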